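# How tightly can softmax be enclosed over a zonotope in polynomial time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying the confidence of a neural network requires an interval that contains a class probability for all admissible perturbations of the input. Affine and Doubleton Arithmetic pass through linear layers without overestimation, so on a linear network all of their error arises in the final softmax. This paper determines how much of that error is unavoidable. Fix a rational $w>0$, and assume that the difference between each logit and the logit of the chosen class moves by at most $w$ from its central value. The input dimension and the number of classes are arbitrary. We give a polynomial-time enclosure whose length is at most

$$R(w)=\pi\,\frac{e^w-1-w}{w^2}$$

times the length of the true range, plus any prescribed rounding tolerance. We then prove that every smaller constant factor is NP-hard to guarantee, even for one affine layer followed by softmax. The same threshold holds for the worst-case increase of the cross-entropy loss. In contrast, interval Taylor remainders and relaxations over a box of logits have unbounded factors for every $w$.

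## 1 Introduction

In safety-critical applications one wants to know how far the probabilities reported by a classifier can move under a small perturbation of the input. Interval Bound Propagation (IBP) (Gowal et al., 2018) gives a guaranteed answer, but often a very loose one. Krukowski et al. (2024) trace this to the wrapping effect, which makes IBP bounds grow exponentially with depth even on linear networks. They propose Affine Arithmetic (AA) (de Figueiredo & Stolfi, 2004) and Doubleton Arithmetic (DA) instead, since both are exact on affine layers.

The output of a classifier, however, is a vector of probabilities. Both arithmetics represent the logits as a zonotope, that is, an affine image of a cube, and this set still has to pass through softmax. Krukowski et al. use a first-order Taylor expansion with an interval remainder, and rewrite the formulas to reduce dependency. We ask how far this step can be improved by any efficient method.

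Softmax has mostly been studied in the verification of transformers. Shi et al. (2020) and Bonaert et al. (2021) compose linear bounds on the exponential and the reciprocal, and Xie & Alanwar (2026) give a rule for polynomial zonotopes. Wei et al. (2023) derive convex bounds valid on a box of logits. Rezazadeh & Gholami Davoodi (2026) optimize exactly over a box and name correlated logits as a next step. Ataei (2026) proves hardness results for an attention head by exploiting its bilinear scores. To our knowledge, no dimension-free approximation guarantee or sharp hardness threshold was known for softmax over a zonotope.

The closest results concern the little Grothendieck problem, which is to maximize a positive semidefinite quadratic form over a cube. Semidefinite programming approximates it within $\pi/2$ (Rietz, 1974; Nesterov, 1998). Khot & Naor (2009) showed this to be optimal under the Unique Games Conjecture. Briët, Regev & Saket (2017), building on Guruswami et al. (2016), proved NP-hardness. Our threshold tends to $\pi/2$ as $w\to0$, and we use ideas from these works. For $w>0$ there are two further difficulties. The algorithm must handle the odd terms of the exponential without any loss. The reduction must drive logits almost to the ends of their ranges, which requires control of $\ell_1$ norms that the quadratic problem does not need.

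The contributions are the following. In each of them $w$ is a fixed bound on the movement of the logit differences, and the number of classes is part of the input.

- We give an example with $n$ inputs on which the interval Taylor remainder overestimates by $\Omega(\sqrt n)$, and every relaxation over the box of logits by $\Omega(n)$ (Proposition 2.1).
- We construct a polynomial-time enclosure with factor $R(w)$, independent of all dimensions (Theorem 3.1).
- We prove that no polynomial-time method has a smaller factor unless P = NP (Theorem 4.1).

## 2 Softmax and the dependency problem

Let $I^n=[-1,1]^n$. Consider logits $x+Lt$, $t\in I^n$, for classes $0,\dots,m$, and let $L_j$ denote the rows of $L$. We want to enclose the probability of class $0$,

$$g(t)=\mathrm{softmax}(x+Lt)_0 .$$

Put $p=\mathrm{softmax}(x)$ and $\ell_j=L_j-L_0$. The dependency-reduced formula used by Krukowski et al. can be written as

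$$g(t)=\frac{p_0}{F(t)},\qquad F(t)=\sum_{j=0}^m p_je^{\ell_j\cdot t},\qquad F(0)=1 .$$

The *radius* of the instance is $\max_j\|\ell_j\|_1$. Set

$$M=\min_{I^n}F\le 1,\qquad D=\max_{I^n}F-1\ge0 .$$

Then $g(I^n)=[\,p_0/(1+D),\ p_0/M\,]$. The worst-case increase of the cross-entropy loss $-\log g$ over its value at $t=0$ is $\Delta=\log(1+D)$.

**Definition 2.1.** An enclosure method has *factor $R$ at radius $w$* if, for all rational $x,L$ of radius at most $w$ and every rational tolerance $\eta>0$, it returns an interval $Y$ with

$$g(I^n)\subset Y,\qquad |Y|\le R\,|g(I^n)|+\eta .$$

A loss bound has factor $R$ at radius $w$ if, on the same inputs, it returns a number in $[\Delta,R\Delta+\eta]$. Running time is measured in the bit length of $(x,L,\eta)$, with $w$ fixed.

Throughout the paper we write

$$\psi(s)=e^s-1-s=s^2c(s),\qquad c(s)=\int_0^1(1-u)e^{us}\,du,\qquad \beta=\sqrt{2/\pi}.$$

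The function $c$ is positive, increasing and convex, with $c(0)=1/2$. In this notation $R(w)=\pi c(w)$. For example, $R(1)\approx2.26$, $R(2)\approx3.45$ and $R(5)\approx17.9$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $w$ only.

We first examine two existing types of enclosure. An *interval Taylor enclosure* bounds the remainder by evaluating $\frac12(I^n)^T\mathbf H\,I^n$ in interval arithmetic, where the interval matrix $\mathbf H$ contains the Hessians of $g$. A *box relaxation* chooses a convex set containing the graph of $\mathrm{softmax}(\cdot)_0$ over the interval hull of the logits. It returns all values that this set allows over the zonotope.

**Proposition 2.1.** *For every $w>0$ and $n=4^k$, $k\ge1$, there is an instance of radius at most $w$ on which every interval Taylor enclosure is $\Omega(\sqrt n)$ times longer than $g(I^n)$, and every box relaxation is $\Omega(n)$ times longer.*

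*Proof.* Let $H$ be the symmetric Sylvester–Hadamard matrix of order $n$. Then $Q=\frac12(\mathrm{Id}+H/\sqrt n)$ is an orthogonal projection with off-diagonal entries $\pm1/(2\sqrt n)$. Its rows satisfy $\sqrt n/2\le\|Q_j\|_1\le\sqrt n$.

Take $L_0=0$ and $p_0=1/2$. Add $2n$ classes, each of probability $1/(4n)$, with rows $\pm wQ_j/\sqrt n$. Then

$$\nabla F(0)=0,\qquad \nabla^2F(0)=\frac{w^2}{2n^2}Q .$$

By convexity $M=1$. Since $\psi(s)\le c(w)s^2$ for $|s|\le w$, we have $D\le\psi(w)/(2n)$. Hence $|g(I^n)|=O(1/n)$.

The matrix $\mathbf H$ contains $\nabla^2g(0)=-w^2Q/(4n^2)$. The absolute values of its off-diagonal entries add up to $w^2(n-1)/(8n^{3/2})$. This proves the first claim.

For the second, move the logit with row $\pm wQ_j/\sqrt n$ by $\pm w/2$. This displacement and its negative both stay in the interval hull, and both give class $0$ the probability $1/(1+\cosh(w/2))$. By convexity the relaxation allows this value at the centre $x$. It also allows $1/2$, so its length is $\Omega(1)$. ∎

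The first bound uses only the Hessian at the centre. It therefore holds however well the dependency in the individual Hessian entries is reduced.

## 3 A semidefinite enclosure

Finding $M$ is a convex problem, so the task is to bound $D$ from above. We start from the inequality $\psi(s)\le c(w)s^2$, familiar from the proof of Bennett's inequality (Bennett, 1962), and sharpen it by a cubic term.

**The relaxation.** For unit vectors $v_0,\dots,v_n\in\mathbb R^{n+1}$ put

$$V_j=\sum_{i=1}^n\ell_{ji}v_i,\qquad \mu_j=\langle V_j,v_0\rangle,\qquad q_j=\|V_j\|_2^2 .$$

Both $\mu_j$ and $q_j$ are linear in the Gram matrix of the vectors. If the radius is at most $w$, then $\mu_j^2\le q_j\le w^2$. Define

$$\chi(\mu,q)=\max_{|a|\le w}\big[\,2a(w\mu-q)-a^2(w-\mu)\,\big].$$

This function is nonnegative and convex. If $\mu^2\le q\le w^2$ and $\mu<w$, the unconstrained maximizer $(w\mu-q)/(w-\mu)$ lies in $[-w,\mu]$. In that case

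$$\chi(\mu,q)=\frac{(w\mu-q)^2}{w-\mu},$$

and in the remaining case $\chi(w,w^2)=0$. Our bound on $D$ is

$$S=\max_{v_0,\dots,v_n}\ \sum_j p_j\Big(\mu_j+c(w)\,q_j-\tfrac16\chi(\mu_j,q_j)\Big). \tag{1}$$

The analysis uses three scalar inequalities, which are proved in the Appendix.

**Lemma 3.1.** *Every Gaussian random variable $G$, centred or not, satisfies $\mathbb E|G|\ge\beta\sqrt{\mathbb EG^2}$.*

**Lemma 3.2.** *Let $0\le\kappa\le\sqrt{2/3}$ and $\Phi(u)=u^2/2-\kappa u^3/6+\kappa^2u^4/12$. For all real $s,u$,*

$$\cosh s-1+\kappa(\sinh s-s)\ \ge\ us-\Phi(u).$$

**Lemma 3.3.** *Let $r=1/R(w)$, and let $G$ be Gaussian with $\mathbb EG=\mu$ and $\mathbb EG^2=q\le w^2$. Then*

$$r\,\mathbb EG^4-2\,\mathbb EG^3\le3\chi(\mu,q).$$

**Proposition 3.1.** *Every instance of radius at most $w$ satisfies $D\le S\le R(w)D$.*

*Proof.* By convexity of $c$, for $-w\le s<w$,

$$\frac{c(w)-c(s)}{w-s}\ge\frac{c(w)-c(-w)}{2w}=\int_0^1(1-u)\frac{\sinh(uw)}{w}\,du\ge\frac16 .$$

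Hence for $|s|\le w$,

$$e^s-1\le s+c(w)s^2-\tfrac16s^2(w-s).$$

The convex function $F$ attains its maximum at a vertex $t$ of the cube. Take $v_i=t_iv_0$ and $s_j=\ell_j\cdot t$. Then $\mu_j=s_j$, $q_j=s_j^2$ and $\chi(\mu_j,q_j)=s_j^2(w-s_j)$. This proves $D\le S$.

For the other inequality, fix optimal vectors in (1). Put $r=1/R(w)\le2/\pi$ and $\kappa=r/\beta$, so that $\kappa^2\le2/\pi<2/3$. Let $\xi=v_0+\gamma$, where $\gamma$ is a standard Gaussian vector in $v_0^\perp$. Every vector $a$ satisfies $\mathbb E\langle a,\xi\rangle^2=\|a\|_2^2$. In particular, $G_j=\langle V_j,\xi\rangle$ has mean $\mu_j$ and second moment $q_j$.

Define a random vertex $t$ by

$$a_i=\sum_jp_j\ell_{ji}(\kappa v_0+\beta V_j),\qquad t_i=\operatorname{sign}\langle a_i,\xi\rangle,$$

with $\operatorname{sign}0=1$, and again write $s_j=\ell_j\cdot t$. Lemma 3.2 with $u=\beta G_j$ gives

$$
\begin{aligned}
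D&\ge\tfrac{1+\kappa}2F(t)+\tfrac{1-\kappa}2F(-t)-1
=\sum_jp_j(\cosh s_j-1+\kappa\sinh s_j)\\
&\ge\sum_jp_j(\kappa+\beta G_j)s_j-\sum_jp_j\Phi(\beta G_j)\\
&=\sum_i|\langle a_i,\xi\rangle|-\sum_jp_j\Phi(\beta G_j).
\end{aligned}
$$

The last step uses $\langle v_0,\xi\rangle=1$. We now take expectations. By Lemma 3.1,

$$\sum_i\mathbb E|\langle a_i,\xi\rangle|\ge\beta\sum_i\|a_i\|_2\ge\beta\sum_i\langle a_i,v_i\rangle=\sum_jp_j\Big(r\mu_j+\frac2\pi q_j\Big).$$

By Lemma 3.3 and $3<\pi$,

$$\mathbb E\,\Phi(\beta G_j)=\frac{q_j}\pi+\frac r{6\pi}\big(r\,\mathbb EG_j^4-2\,\mathbb EG_j^3\big)\le\frac{q_j}\pi+\frac r6\chi(\mu_j,q_j).$$

Since $1/\pi=r\,c(w)$, subtracting these estimates yields $D\ge rS$. ∎

**Theorem 3.1.** *For every fixed rational $w>0$, there are a deterministic polynomial-time enclosure method and a deterministic polynomial-time loss bound with factor $R(w)$ at radius $w$.*

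*Proof.* Take $Y=[\,p_0/(1+S),\ p_0/M\,]$. By Proposition 3.1, $Y$ contains $g(I^n)$ and

$$\frac{|Y|}{p_0}=\Big(\frac1M-1\Big)+\frac S{1+S}\le\Big(\frac1M-1\Big)+R(w)\frac D{1+D}\le R(w)\frac{|g(I^n)|}{p_0}.$$

For the loss, $\Delta\le\log(1+S)\le\log(1+R(w)D)\le R(w)\Delta$.

It remains to compute $M$ and $S$. The first is the minimum of a convex function over a cube. The second is the maximum of a concave function over the positive semidefinite matrices with unit diagonal. In the coordinates above the diagonal, this set lies between the balls of radii $1/2$ and $n$ about zero.

Both objectives can be evaluated to $k$ binary places in time polynomial in $k$ and the input length. The ellipsoid method therefore finds both optimal values to $k$ places in polynomial time (Grötschel et al., 1988, Chapter 4). Since $M\ge e^{-w}$ and $S\ge0$, outward rounding with $k=O(\log(2+1/\eta))$ meets the tolerance. ∎

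A doubleton is also a zonotope, so the theorem applies to the last layer of both AA and DA. For a network with ReLU layers the enclosure remains valid, and its factor is relative to the range over the propagated zonotope.

## 4 The factor cannot be improved

The threshold is the quotient of $\psi(w)$ and $w^2/\pi$, and our reduction produces these two values. In a satisfiable instance, a perturbation can concentrate on one logit in each group of classes and raise it by almost $w$. In a highly unsatisfiable instance it must spread over many logits. There $\psi(s)\approx s^2/2$, and the squared displacements in a group add up, on average, to at most about $2w^2/\pi$.

**Projection games.** A projection game is a multiset of edges $e=(u,v,\sigma_e)$ between disjoint vertex sets $U$ and $V$, with maps $\sigma_e:\Sigma\to\Sigma$. A labelling $\lambda:U\cup V\to\Sigma$ satisfies $e$ if $\sigma_e(\lambda(v))=\lambda(u)$. The *value* is the largest fraction of edges that a labelling satisfies. Below, $e$ is a uniformly random edge and $u,v$ are its endpoints. Isolated vertices are discarded.

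We use two published results.

- **Label Cover** (Arora & Safra, 1998; Arora et al., 1998; Raz, 1998). For every $\zeta>0$ there is $d$ such that, for games with $|\Sigma|=d$, it is NP-hard to distinguish value $1$ from value at most $\zeta$.
- **Berry–Esseen bound** (see Briët et al., 2017, Theorem 4.2 of the arXiv version). There is an absolute constant $C$ such that, for every real vector $z$ and a uniformly random sign vector $\omega$,

$$\mathbb E|\langle z,\omega\rangle|\le\beta\|z\|_2+C\|z\|_\infty. \tag{2}$$

The next lemma is a form of the smoothing of Khot (2002).

**Lemma 4.1.** *For every $\zeta>0$ there is $d$ such that, for every fixed $J\ge1$, distinguishing value $1$ from value at most $\zeta$ is NP-hard for games with the following properties:*

1. *$|\Sigma|=d^J$, and every fibre $\sigma_e^{-1}(a)$ has at most $d$ elements;*
2. *$\Pr[\sigma_e(b)=\sigma_e(b')\mid v]\le1/J$ for every $v$ and all $b\ne b'$.*

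*Proof.* Start from a Label Cover instance with $d$ labels. A new edge consists of $J$ old edges $e_1,\dots,e_J$ and an index $i\le J$. It joins $v=(v_1,\dots,v_J)$ to $u=(i;v_1,\dots,v_{i-1},u_i,v_{i+1},\dots,v_J)$. Labels are $J$-tuples of old labels. The new map applies $\sigma_{e_i}$ in position $i$ and copies the other positions.

Property 1 is immediate. Two distinct tuples can collide for at most one index $i$, and $i$ is uniform given $v$. This gives property 2. A perfect labelling extends coordinatewise. Conversely, once $i$ and the other $J-1$ edges are fixed, position $i$ of any new labelling is a labelling of the old game. So the value does not increase. ∎

**Parameters.** Fix a small rational $\tau\in(0,1)$. Put $\zeta=\tau^8$ and take $d$ from Lemma 4.1. Then choose $J$ so large that, with $\theta=\tau^{-1}\sqrt{d/J}$,

$$d\theta\le\tau^2,\qquad \frac{2^d}J\le\tau^2,\qquad \frac{d\,(d/\tau)^4}J\le\tau^2. \tag{3}$$

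**Summing over fibres.** For $z\in\mathbb R^\Sigma$ define

$$(\Pi_ez)(a)=\sum_{b\in\sigma_e^{-1}(a)}z(b).$$

The Euclidean operator norm of $\Pi_e$ is at most $\sqrt d$, and a stretch of this size would destroy the gap. We remove the stretch on average by a correction that barely moves any single coordinate. Because of this second property, the correction will have almost no effect on the radius.

**Lemma 4.2.** *For every $v$ one can compute in polynomial time a rational matrix $T_v$ of Euclidean operator norm at most $1$ such that, for all $z$,*

$$\mathbb E\big[\|\Pi_eT_vz\|_2^2\mid v\big]\le(1+\tau)\|z\|_2^2, \tag{4}$$

$$\|z-T_vz\|_\infty\le\theta\|z\|_2,\qquad \|z-T_vz\|_2\le\theta\|z\|_1. \tag{5}$$

*Proof.* Write $\mathbb E[\Pi_e^T\Pi_e\mid v]=\mathrm{Id}+N$. The symmetric matrix $N$ has zero diagonal, and its other entries are collision probabilities. By Lemma 4.1 they lie in $[0,1/J]$, and each column sums to at most $d$. Thus each column has Euclidean norm at most $\sqrt{d/J}$. Set

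$$T_v=(\mathrm{Id}+\tau^{-2}N^2)^{-1}.$$

Every eigenvalue $\nu$ of $N$ satisfies

$$\frac{1+\nu}{(1+\nu^2/\tau^2)^2}\le1+\frac{|\nu|}{1+\nu^2/\tau^2}\le1+\tau,
\qquad 0\le1-\frac1{1+\nu^2/\tau^2}\le\frac{|\nu|}\tau .$$

The first estimate gives (4). The second gives $(\mathrm{Id}-T_v)^2\preceq\tau^{-2}N^2$. So every column of $\mathrm{Id}-T_v$, and by symmetry every row, has Euclidean norm at most $\theta$. This gives (5). ∎

**The linear forms.** The input $t\in I^n$ has a coordinate $t_v(\omega)$ for each $v\in V$ and $\omega\in\{-1,1\}^\Sigma$. Its Fourier coefficients are

$$\hat t_v(B)=\mathbb E_\omega\Big[t_v(\omega)\prod_{b\in B}\omega_b\Big],\qquad B\subset\Sigma .$$

By Parseval's identity, $\sum_B\hat t_v(B)^2\le1$. Define vectors in $\mathbb R^\Sigma$ by

$$z_v(b)=\hat t_v(\{b\}),\qquad h_e(a)=\sum_{\substack{B\subset\sigma_e^{-1}(a)\\ |B|\ge3\text{ odd}}}\hat t_v(B),$$

$$y_e=\Pi_eT_vz_v+h_e,\qquad y_u=\mathbb E[\,y_e\mid u\,].$$

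Each $y_u(a)$ is a rational linear form in $t$.

The terms $h_e$ keep the radius small. The number $(\Pi_ez_v+h_e)(a)$ is the sum of $\hat t_v(B)$ over all odd subsets $B$ of the fibre, so it equals

$$\tfrac12\,\mathbb E\big[t_v\mid\omega=1\text{ on }\sigma_e^{-1}(a)\big]-\tfrac12\,\mathbb E\big[t_v\mid\omega=-1\text{ on }\sigma_e^{-1}(a)\big]\in[-1,1].$$

By (3) and (5),

$$\|y_e-(\Pi_ez_v+h_e)\|_\infty\le d\theta\le\tau. \tag{6}$$

Hence $|y_u(a)|\le1+\tau$ on the whole cube. With $w'=w/(1+\tau)$, the coefficient vector of the form $w'y_u(a)$ therefore has $\ell_1$ norm at most $w$. Put

$$\Psi(t)=\mathbb E_u\sum_{a\in\Sigma}\psi\big(w'y_u(a)\big).$$

**Proposition 4.1.** *If the game has value $1$, then $\max_{I^n}\Psi\ge\psi(w)-O(\tau)$. If it has value at most $\zeta$, then $\max_{I^n}\Psi\le w^2/\pi+O(\tau)$.*

*Proof.* Given a perfect labelling $\lambda$, take $t_v(\omega)=\omega_{\lambda(v)}$. Then $h_e=0$, and $\Pi_ez_v$ is the indicator of $\lambda(u)$. By (6), $y_u(\lambda(u))\ge1-\tau$ for every $u$. Since $\psi$ is nonnegative and increases on $[0,\infty)$, the first claim follows.

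Now assume that the value is at most $\zeta$, and fix $t\in I^n$. For a random vector $X$ write $\|X\|_{L^2}=(\mathbb E\|X\|_2^2)^{1/2}$. Let $A_v=\{b:|z_v(b)|>\tau\}$. Split $z_v=z_v'+z_v''$, where $z_v'$ is the restriction of $z_v$ to $A_v$. Then

$$|A_v|\le\tau^{-2},\qquad\|z_v'\|_1\le\tau^{-1},\qquad\|z_v''\|_\infty\le\tau .$$

*Step 1: the small coefficients.* As in the $2/\pi$ theorem of Khot et al. (2007), inequality (2) gives

$$\|z_v''\|_2^2=\mathbb E_\omega\big[t_v(\omega)\langle z_v'',\omega\rangle\big]\le\beta\|z_v''\|_2+C\tau .$$

Since $\beta>1/2$, it follows that $\|z_v''\|_2\le\beta+2C\tau$.

Following Briët et al. (2017), call $e$ *good* if $\sigma_e$ is injective on $\{b:|z_v(b)|>\tau/d\}$, and *bad* otherwise. This set has at most $(d/\tau)^2$ elements, so

$$\Pr[e\text{ is bad}]\le(d/\tau)^4/J\le\tau^2/d .$$

Put $f_e=\Pi_eT_vz_v''$ on good edges and $f_e=0$ on bad ones. On a good edge, each fibre contains at most one entry of $z_v''$ of absolute value above $\tau/d$, so $\|\Pi_ez_v''\|_\infty\le2\tau$. By (3)–(5),

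$$\|f_e\|_\infty\le3\tau,\qquad\|f_e\|_{L^2}\le\sqrt{1+\tau}\,(\beta+2C\tau). \tag{7}$$

*Step 2: the remainder.* We have

$$y_e-f_e=\Pi_ez_v'-\Pi_e(z_v'-T_vz_v')+\mathbf 1_{\{e\text{ bad}\}}\Pi_eT_vz_v''+h_e. \tag{8}$$

The second term has Euclidean norm at most $\sqrt d\,\theta/\tau\le\tau$. The third has squared $L^2$ norm at most $d\Pr[e\text{ is bad}]\le\tau^2$. For the fourth, Cauchy–Schwarz within each fibre gives

$$\mathbb E\big[\|h_e\|_2^2\mid v\big]\le2^d\sum_{|B|\ge3}\hat t_v(B)^2\Pr[\sigma_e\text{ is constant on }B\mid v]\le\frac{2^d}J\le\tau^2 .$$

The first term becomes small after averaging over the edges at $u$. Given $u$, draw two independent edges $e,\tilde e$ at $u$, with other endpoints $v,\tilde v$. Let $\alpha$ be the overall probability that $\sigma_e(A_v)$ meets $\sigma_{\tilde e}(A_{\tilde v})$.

Label every $v$ by a uniform element of $A_v$. Independently, label every $u$ by drawing an edge $\tilde e$ at $u$ and applying $\sigma_{\tilde e}$ to a uniform element of $A_{\tilde v}$. Use an arbitrary label when a set is empty. The expected fraction of satisfied edges is at least $\tau^4\alpha$, so $\alpha\le\zeta/\tau^4=\tau^4$. Since $\|\Pi_ez_v'\|_2\le\|z_v'\|_1\le1/\tau$,

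$$\big\|\mathbb E[\Pi_ez_v'\mid u]\big\|_{L^2}^2=\mathbb E\langle\Pi_ez_v',\Pi_{\tilde e}z_{\tilde v}'\rangle\le\alpha/\tau^2\le\tau^2 .$$

*Step 3: the bound on $\Psi$.* Put $f_u=\mathbb E[f_e\mid u]$ and $\rho_u=y_u-f_u$. Conditional expectation increases neither the $L^2$ norm nor the supremum norm. So (7), (8) and Step 2 give

$$\|f_u\|_\infty\le3\tau,\qquad\|\rho_u\|_{L^2}\le4\tau,\qquad\|y_u\|_{L^2}\le\beta+O(\tau).$$

If $|y_u(a)|\le6\tau$, then $\psi(w'y_u(a))\le w^2c(6\tau w)\,y_u(a)^2$. Otherwise $|y_u(a)|\le2|\rho_u(a)|$, and then $|w'y_u(a)|\le w$ gives $\psi(w'y_u(a))\le4\psi(w)\rho_u(a)^2$. Summing over $a$ and averaging over $u$,

$$\Psi(t)\le w^2c(6\tau w)\big(\beta+O(\tau)\big)^2+64\,\psi(w)\tau^2=\frac{w^2}\pi+O(\tau).\qquad∎$$

**Theorem 4.1.** *Fix a rational $w>0$ and a constant $1\le R<R(w)$. Unless P = NP, no polynomial-time enclosure method and no polynomial-time loss bound has factor $R$ at radius $w$, when the input dimension and the number of classes are part of the input.*

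*Proof.* We turn $\Psi$ into a softmax instance by assigning each class a weight and a row. Let $K=|\Sigma|$ and $W=K^2/\tau$.

- Each pair $(u,a)$ is a class of weight $\Pr[u]$, with row defined by $\ell_{u,a}\cdot t=w'y_u(a)$.
- One further class has weight $W$ and row $\ell_*=-W^{-1}\sum_{u,a}\Pr[u]\,\ell_{u,a}$.
- Class $0$ has weight $K+W$ and the zero row.

Since $\|\ell_*\|_1\le Kw/W\le w$, the radius is at most $w$. Take the logarithms of the weights as the logits $x$. The total weight is $1/\delta$, where $\delta=1/(2K+2W)\le\tau$, and $p_0=1/2$.

The row $\ell_*$ cancels the linear part of $F$. Thus

$$F(t)=1+\delta\big(\Psi(t)+W\psi(\ell_*\cdot t)\big),\qquad 0\le W\psi(\ell_*\cdot t)\le c(w)\frac{K^2w^2}W=\tau\psi(w).$$

In particular $M=1$. Hence $2|g(I^n)|=D/(1+D)$ and $\Delta=\log(1+D)$. Both increase with $D$ and lie between $D-D^2$ and $D$. By Proposition 4.1 and $\delta\le\tau$, each of them is

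$$\ge\delta\big(\psi(w)-O(\tau)\big)\ \text{ if the value is }1,\qquad \le\delta\big(w^2/\pi+O(\tau)\big)\ \text{ if the value is at most }\zeta. \tag{9}$$

Now round each logit to a rational number within $\delta\tau$. This changes $\log g$ by at most $2\delta\tau$ everywhere, so (9) still holds. For fixed $\tau$ the numbers $d,J,K$ are constants, and the instance is built in polynomial time.

Run the assumed method with $\eta=\delta\tau$. Since $Rw^2/\pi<\psi(w)$, for sufficiently small $\tau$ its output distinguishes the two cases in (9). By Lemma 4.1, this implies P = NP. ∎

The hard instances consist of one affine layer followed by softmax, and AA and DA represent their logits exactly. The lower bound applies to all polynomial-time algorithms, so a richer set representation or a Taylor model of higher order cannot avoid it.

## 5 Conclusion

Exactness on affine layers removes the wrapping effect from a linear network, but it does not yield exact probabilities. If P ≠ NP, the best polynomial-time factor for enclosing a softmax probability over a zonotope of radius at most $w$ is exactly $\pi(e^w-1-w)/w^2$. It is attained by one semidefinite relaxation and one convex minimization. The factor exceeds $\pi/2$ for arbitrarily small perturbations and grows exponentially with the radius.

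**Limitations.** The lower bound is a worst-case statement and needs the number of classes to grow. With a fixed number of classes, the vertices of the zonotope can be enumerated in polynomial time. The guarantee concerns one class at a time and does not cover overestimation from earlier ReLU layers. The relaxation uses a matrix of order $n+1$, and we have not tested it experimentally.

## Appendix A. Scalar computations

**Proof of Lemma 3.1.** Write $G=a+bZ$, and let $Z,Z'$ be independent standard Gaussians. The case $b=0$ is clear. Otherwise the function $\phi(s)=\mathbb E|\sqrt s+bZ|$ has derivative

$$\phi'(s)=\frac{\Pr[\,|bZ|\le\sqrt s\,]}{2\sqrt s}.$$

This is the average of a centred Gaussian density over $[-\sqrt s,\sqrt s]$, so it decreases in $s$. Hence $\phi$ is concave, and Jensen's inequality gives

$$\mathbb E|G|=\phi(a^2)\ge\mathbb E\,\phi(a^2Z'^2)=\mathbb E|aZ'+bZ|=\beta\sqrt{a^2+b^2}.\qquad∎$$

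**Proof of Lemma 3.2.** Let $f(s)=\cosh s-1+\kappa(\sinh s-s)$. Then $f''>0$, the derivative $f'$ maps $\mathbb R$ onto $\mathbb R$, and

$$(f'')^2-(f'+\kappa)^2=1-\kappa^2 .$$

The conjugate $f^*(u)=\max_s(us-f(s))$ therefore satisfies

$$f^*(0)=(f^*)'(0)=0,\qquad (f^*)''(u)=(1+2\kappa u+u^2)^{-1/2}.$$

Put $z=\kappa u$, so that $u^2\ge\frac32z^2$. Expanding both sides shows that

$$\big(1+2z+\tfrac32z^2\big)(1-z+z^2)^2=1+\tfrac12z^2(1+z)^2+z^4\big(1-z+\tfrac32z^2\big)\ge1 .$$

Hence $(f^*)''(u)\le1-\kappa u+\kappa^2u^2=\Phi''(u)$. Integrating twice from $0$ gives $f^*\le\Phi$, which is the claim. ∎

**Proof of Lemma 3.3.** The power series of $c$ and the inequality $w(w-2)^2\ge0$ give

$$120\big(c(w)-w/2\big)\ge60-40w+5w^2+w^3\ge60-44w+9w^2>0 .$$

Thus $rw\le2/\pi<2/3$. Divide the claimed inequality by $w^3$ and replace $G$ by $G/w$. It then suffices to prove, with $\chi$ taken at $w=1$ and for $\mu^2\le q\le1$, that

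$$E:=3\chi(\mu,q)+2\,\mathbb EG^3-\tfrac23\,\mathbb EG^4\ge0 .$$

The moments are $\mathbb EG^3=3\mu q-2\mu^3$ and $\mathbb EG^4=3q^2-2\mu^4$.

If $\mu\ge0$, then $\chi(\mu,q)\ge(q-\mu)^2$, and

$$E\ge3(q-\mu)^2+2\,\mathbb EG^3-\mathbb EG^4=\mu^2(3-4\mu+2\mu^2)\ge0 .$$

If $\mu=-a<0$, then

$$E\ge h(q):=\frac{3(q+a)^2}{1+a}-6aq-2q^2+4a^3 .$$

For $a\le1/3$ we have $3/(1+a)\ge9/4$, so $h(q)\ge\frac14(q-3a)^2\ge0$. For $a\ge1/3$ the affine function $h'$ satisfies $h'(0)=-6a^2/(1+a)\le0$ and $h'(1)=2-6a\le0$. So $h$ is nonincreasing on $[0,1]$, and

$$h(q)\ge h(1)=1-3a+4a^3=(1+a)(1-2a)^2\ge0 .\qquad∎$$
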